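# How Far Can Correlation Go? Tight Bounds for Risk-Sensitive Online Matching with Bounded Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Nekouyan, Sun, Boutaba and Tan control the tail risk of online selection by correlating a limited number of posted prices, and they ask whether this approach extends to online matching. We determine what any such extension can achieve.

A seller has $k$ units of each of arbitrarily many items and may change each item's price $m-1$ times, where $m\le k$. Each buyer wants one item from a private set, has a single value in a fixed range $[1,\theta]$, and breaks ties by a fixed rule. Let $F$ be the best fraction of the optimal welfare that can be guaranteed in expectation. For risk levels $\delta\le 1/2$, we prove that the best fraction that can be guaranteed in conditional value-at-risk (CVaR) is
$$F-\Theta_\theta\!\left(\min\left\{\frac1m,\ \frac{\ln(1/\delta)}{m^2}\right\}\right).$$
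The lower bound on the loss allows arbitrary correlation. The matching mechanism draws its prices independently and does not know $\delta$.

For unweighted online matching with capacity $k$ and no price cap, we also find the leading constant. When $1\ll\ln(1/\delta)\ll k$, the best fraction is $1-1/e-(1+o(1))\ln(1/\delta)/(6ek^2)$.

## 1 Introduction

An online mechanism is run once, so a guarantee in expectation may say little about the outcome that the seller sees. The usual remedy is to adjust prices in small steps, which makes the outcome nearly deterministic. A seller who can change prices only a few times does not have this option.

Nekouyan, Sun, Boutaba and Tan [1] formalized this tension for $k$ units of one item. Their objective is $\mathsf{CVaR}_\delta$, the mean welfare on the worst $\delta$-fraction of runs, and their constraint is a cap $\Delta$ on price changes. Their mechanism derives every price from one random seed. They give no lower bound that reflects an intermediate cap, and they propose online matching as a next application of correlation.

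In matching, the two extreme attitudes to risk are understood. With unit values, randomized algorithms obtain a $1-1/e$ fraction of the optimum in expectation [2]. Deterministic algorithms with capacity $k$ obtain $1-(1+1/k)^{-k}$, which is smaller by about $1/(2ek)$ [3]. Both fractions are optimal. We ask how much must be lost between these extremes, and how much of that loss correlation can prevent.

Table 1 summarizes the answers. The *gap* is the loss relative to the optimal risk-neutral fraction, in the worst case over the number of items.

| Risk level | Setting | Optimal gap | Source |
|---|---|---|---|
| $\delta=1$ | no cap | $0$ | [2, 4] |
| deterministic | unit values, no cap | $\sim 1/(2ek)$ | [3] |
| fixed $\delta<1$ | fixed $\theta$, any $m\le k$ | $\Theta(1/m^2)$ | **Theorems 1, 2** |
| any $\delta\le1/2$ | fixed $\theta$, any $m\le k$ | $\Theta(\min\{1/m,\ln(1/\delta)/m^2\})$ | **Theorems 1, 2** |
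| $1\ll\ln(1/\delta)\ll k$ | unit values, no cap | $\sim\ln(1/\delta)/(6ek^2)$ | **Theorem 3** |

*Table 1: The cost of tail risk in online matching, with $m=\Delta+1$ prices per item.*

### 1.1 Our Contribution and Techniques

Our first result is a lower bound for every mechanism that respects the cap. Such a mechanism cannot keep the inventories of competing items level. When demand for a random item disappears, this unevenness becomes noise in the welfare. The noise is a martingale in the adversary's randomness, so correlating the prices cannot cancel it.

Our second result shows that independent prices match this bound up to constants when $\theta$ is fixed and $\delta$ is bounded away from one. At a fixed risk level, a gap of $\varepsilon$ therefore costs $\Theta(\varepsilon^{-1/2})$ prices per item, whereas a guarantee on every run costs $\Theta(\varepsilon^{-1})$. The proof has two ingredients. We carry out the primal-dual analysis under a tilted distribution that favors bad runs. We also show that this analysis leaves an additive surplus of order $k$, which pays for the fluctuations of small markets.

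Our third result sharpens both bounds for unit values and no cap. In the stated range of $\delta$, no online algorithm improves even the leading constant achieved by independent prices.

These results concern the matching question of [1]. We do not address the separate conjecture in [1] about a single item. Related work is discussed in Appendix A.

## 2 Problem Setting

There are $n$ items with $k$ units each. Buyer $t$ has a private value $v_t\in[1,\theta]$ and a private nonempty set $\Gamma_t\subseteq[n]$. The seller posts a price for each item. The buyer takes the cheapest in-stock item of $\Gamma_t$ if its price is at most $v_t$, breaking ties by lowest index.

On every run, each item's price may change at most $\Delta\le k-1$ times. We write $m=\Delta+1$. The seller knows $n,k,\theta$, and the input is fixed before the seller's random choices. The case $n=1$ is the problem of [1], with values rescaled.

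Let $\mathrm{ALG}$ be the total value of the served buyers, and let $\mathrm{OPT}$ be the offline maximum. For a random variable $X$ with quantile function $Q_X$,
$$\mathsf{CVaR}_\delta[X]=\frac1\delta\int_0^\delta Q_X(u)\,du .$$
Let $F\in(0,1-1/e]$ be the unique solution of
$$1+\ln(1-F)=F\ln\theta,$$
and put $a=-\ln(1-F)\in(0,1]$. This $F$ is the optimal risk-neutral fraction (cf. [4]); the fact also follows from our proofs. For $\theta=1$ we have $F=1-1/e$.

**Definition 1.** The gap of a mechanism is
$$\mathrm{gap}_\delta=F-\inf_{n,\,I}\frac{\mathsf{CVaR}_\delta[\mathrm{ALG}(I)]}{\mathrm{OPT}(I)},$$
where $I$ ranges over instances with $n$ items. The competitive ratio in the sense of [1] is then $1/(F-\mathrm{gap}_\delta)$.

Throughout, $\ell=\ln(2/\delta)$. The letters $c,C$ denote positive constants that depend only on $\theta$ and may change between occurrences.

### 2.1 The Algorithm: Independent Prices with Limited Changes

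Define the pricing function
$$\phi(x)=\begin{cases}e^{x-a},&0\le x\le a,\\ e^{(x-a)/F},&a\le x\le1.\end{cases}$$
Then $\phi(1)=\theta$, and direct integration gives
$$\phi(x)-\int_0^x\phi=(1-F)\max\{1,\phi(x)\}.\tag{1}$$

Write $k=q_1+\dots+q_m$ with each $q_j\in\{\lfloor k/m\rfloor,\lceil k/m\rceil\}$. Let $q=\lceil k/m\rceil\le2k/m$. Divide $[0,1)$ into consecutive half-open intervals $I_1,\dots,I_m$ of lengths $q_j/k$.

> **Algorithm 1 (iPPM).**
> 1. Split every item $i$ into blocks $b=(i,j)$ of $q_j$ units, for $j\in[m]$.
> 2. For every block, independently draw a seed $R_b$ uniformly from $I_j$.
> 3. Offer each item at price $\phi(R_b)$, where $b$ is its first block that is not sold out.

For $\theta=1$ and $m=k$, this is Balance [3], with ties broken by a fresh random ranking at each load level.

## 3 Main Results

**A Lower Bound for Arbitrary Correlation.** The first theorem holds even if the seller sees each buyer's type before posting prices.

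**Theorem 1.** *For all $\theta\ge1$, $1\le m\le k$ and $\delta\in(0,1]$, every mechanism satisfies*
$$\mathrm{gap}_\delta\ge c\,(1-\delta)^2\min\{1/m,\ \ell/m^2\}.$$
*For $m=k$, the bound holds for every randomized online allocation algorithm.*

*Proof sketch.* On a random triangular instance, the expected welfare is at most $F\cdot\mathrm{OPT}+O(k)$. The cap forces fluctuations of order $k\sqrt n/m$. For $\delta\le1/2$ and $\ell=O(m)$, these cost order $k\sqrt{n\ell}/m$ in CVaR. They overtake the $O(k)$ term when $n$ is a large multiple of $m^2/\ell$. The full proof is in Appendix B.

**Independent Prices Match the Bound.** One mechanism serves all risk levels.

**Theorem 2.** *For all $\theta\ge1$, $1\le m\le k$ and $\delta\in(0,1]$, iPPM satisfies*
$$\mathrm{gap}_\delta\le C\min\{1/m,\ \ell/m^2\}.$$
*It also satisfies $\mathbb E[\mathrm{ALG}]\ge F\cdot\mathrm{OPT}$ on every instance.*

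*Proof sketch.* Tilting by $e^{-\lambda\mathrm{ALG}}$ changes each seed's conditional density by a factor $1+O(\lambda q)$. A seed moves its price by only $O(1/m)$, so the primal-dual bound loses an $O(\lambda q/m)$ fraction. The surplus of order $k$ lets us take $\lambda=\Theta(\ell/k)$. The full proof is in Appendix C.

The most direct extension of the single-seed scheme does worse. Let $\theta=1$, and place every seed $R_b$ at the same relative position $R$ within its interval. All prices are then affordable and their order does not depend on $R$, so the allocation is deterministic. Letting $\delta\to0$ in Theorem 1 shows that its gap is $\Omega(1/m)$, even in expectation.

**The Sharp Constant for Fully-Dynamic Pricing.** For classical online matching with capacities, the two bounds meet asymptotically.

**Theorem 3.** *Let $\theta=1$ and $m=k$. Suppose that $k\to\infty$, $\delta\to0$ and $\ln(1/\delta)=o(k)$. Then the gap of iPPM and the smallest gap of any randomized online algorithm are both*
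$$(1+o(1))\,\frac{\ln(1/\delta)}{6e\,k^2}.$$

*Proof sketch.* Integer loads whose mean has fractional part $u$ have variance at least $u(1-u)$, which averages to $1/6$. This gives a welfare variance of $n(e-1)/(6e^2)$, against a surplus of $Fk/2$. A round-by-round analysis of iPPM recovers both constants. The full proof is in Appendix D.

## 4 Conclusion

For a fixed value range and $\delta\le1/2$, we have determined up to constants the trade-off between tail risk and price changes in online matching. Correlation can improve the gap of independent prices by at most a constant factor. In the regime of Theorem 3, it cannot improve the leading term.

The leading constant for fixed $\delta$ remains open, as does the precise behavior when $\delta\to1$. So does the case in which a buyer values different acceptable items differently.

## Appendix A. Further Related Work

**Online Matching and Pricing.** The triangular instance and the exchange of roles between buyers and units come from [2]. Ma and Simchi-Levi [4] found the optimal risk-neutral guarantees for items with several possible values. Our pricing function and the values in our hard instance are adapted from their work. The accounting by revenue and utility follows [5, 6]. One rank per item is known to suffice in expectation for unweighted matching with capacities [7]. Independent prices for successive units of one item appear in [9].

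Feige [8] proved that fractional Balance has an additive surplus of $(1-1/e)/2+O(1/n)$. We need a surplus of this kind for an integral randomized mechanism, under a tilted distribution.

**Risk-Aware Online Algorithms.** The CVaR competitive ratio was introduced in [10], following work on tail constraints [11]. The closest work on matching is by Mihail and Tröbst [12], who prove concentration for Ranking using bounded differences. Applied to iPPM, that method gives deviations of order $k\sqrt{n\ell/m}$, a factor $\sqrt m$ larger than the scale needed here. Xu [13] studies variance for sampling-based matching algorithms.

**Probabilistic Tools.** Integrating over exponential tilts is standard in concentration theory [14]. Lemma 1 is a comparison between CVaR and an expectile, of the kind studied in [15].

## Appendix B. Revisiting Theorem 1: Hard Instances and Proof

**Proof Overview.** We bound the welfare by a constant plus a martingale. We then compare the martingale with a Gaussian, and use the cap to bound its variance from below.

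### B.1 The Hard Instances

Let $n$ be large and $h=\lceil(1-F)n\rceil$, so that $n/e\le h<n$. Draw a uniformly random ordering $i_n,\dots,i_1$ of the items, and put $S_r=\{i_r,\dots,i_1\}$. Phases occur in the order $r=n,\dots,1$. Phase $r$ has $k$ buyers with set $S_r$ and value
$$v_r=\min\{\theta,\max\{1,h/r\}\}.$$
The optimum serves phase $r$ with item $i_r$. Comparison with an integral gives $\mathrm{OPT}=k(n+h\ln\theta)+O(k)$.

Define $\mu=k\big(n-h\sum_{r>h}1/r\big)$. Both $\mu$ and $F\cdot\mathrm{OPT}$ equal $kn(1-a(1-F))+O(k)$, so
$$\mu\le F\cdot\mathrm{OPT}+Ck.\tag{2}$$

During phases $r>h$, assign loads as follows. A sale adds one to the load of the sold item. At the end of the phase, all its unserved buyers are charged to one least-loaded item of $S_r$.

The mean load of $S_r$ is at most $(n-h)k/h\le2k$. An item's load is thus at most $3k$ just after a charge, and at most $4k$ at all times.

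Let $y_r(i)$ be the load after phase $r$, let $\bar y_r$ be its mean over $S_r$, and put $\xi_r=y_r(i_r)-\bar y_r$. Let $\mathcal F_r$ record the mechanism's randomness and $i_n,\dots,i_{r+1}$. Then $\mathbb E[\xi_r\mid\mathcal F_r]=0$, $|\xi_r|\le4k$, and
$$\bar y_n=\frac kn,\qquad \bar y_{r-1}=\bar y_r+\frac{k-\xi_r}{r-1}.\tag{3}$$
We define $\bar y_h$ by this recurrence too. Put
$$g_r=\frac h{r-1}\in[1/e,1],\qquad M=\sum_{r>h}g_r\xi_r .$$
We claim that
$$\mathbb E[\mathrm{ALG}\mid\mathcal F_h]\le\mu+M.\tag{4}$$

Let $z_r$ be the mean stock of $S_r$ at the start of phase $r$, and let $s_r$ be the number of sales in that phase. Then $\mathbb E[z_{r-1}\mid\mathcal F_r]=z_r-s_r/r$ for $r\ge2$, and $s_1\le z_1$. Since $v_r\le h/r$ for $r\le h$, the last $h$ phases have conditional expected welfare at most $hz_h$.

All earlier buyers have value one. The items of $S_h$ therefore contribute at most $hk$ in total, and the other items contribute at most $\sum_{r>h}y_r(i_r)$. By conservation of load, this sum equals $(n-h)k-(h\bar y_h-k)$. Substituting (3) gives (4).

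### B.2 From CVaR to a Gaussian Inequality

CVaR is evaluated separately on each input, whereas $M$ involves the randomness of the input. We therefore need a consequence of a CVaR guarantee that survives averaging over inputs.

**Lemma 1.** *If $\mathsf{CVaR}_\delta[X]\ge\zeta$, then $(1-\delta)\,\mathbb E(\zeta-X)_+\le\delta(\mathbb EX-\zeta)$.*

*Proof.* The hypothesis implies $Q_X\ge\zeta$ on $(\delta,1)$. Hence
$$\mathbb E(\zeta-X)_+=\int_0^\delta(\zeta-Q_X)_+\le\int_0^\delta(Q_X-\zeta)_+\le\delta\,\mathbb E(X-\zeta)_+ .$$
Now substitute $\mathbb E(X-\zeta)_+=\mathbb EX-\zeta+\mathbb E(\zeta-X)_+$. ∎

Let $\mu-d$ be the smallest CVaR of the mechanism on the hard instances. By (4), $d\ge0$. Average Lemma 1 over these instances, and apply (4) and Jensen's inequality:
$$(1-\delta)\,\mathbb E(-M-d)_+\le\delta d.\tag{5}$$

Say that $X$ *dominates* $Y$ if $\mathbb Ef(X)\ge\mathbb Ef(Y)$ for all convex $f$. Let $Z$ be a standard normal variable.

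**Lemma 2.** *Let $M$ be a sum of at most $n$ martingale differences $X_j$ on a finite probability space. Suppose that, given the past, $X_j$ dominates the centered law on $\{-a_j^-,a_j^+\}$, where $a_j^\pm\in[0,\eta]$ are predictable. Put $V=\sum_ja_j^-a_j^+$. Then, for all $\nu,\kappa>0$ and all $d$,*
$$\mathbb E(-M-d)_+\ge\mathbb E(\sqrt\nu Z-d)_+-\sqrt\nu\left(\Pr[V<\nu+\kappa n\eta^2]+e^{-\kappa^2n/4}\right).$$

*Proof.* We use two classical facts. If $X$ dominates $Y$, they can be coupled so that $\mathbb E[X\mid Y]=Y$ [16]. Every centered law of finite variance is the law of Brownian motion at a possibly randomized stopping time of finite mean (Skorokhod's embedding; see [17]).

Embed each $X_j$ in a Brownian motion $W$ in two steps. First wait until the increment leaves $(-a_j^-,a_j^+)$, which takes a time $\tau_j$. Then embed the conditionally centered remainder. Use independent randomness to sample the rest of the history from its conditional law. This realizes $M$ as $W_T$, with $T\ge\sum_j\tau_j$ and $\mathbb ET<\infty$.

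Given the past, $\tau_j$ has mean $a_j^-a_j^+$. Its second moment is at most that of the exit time from $(-\eta,\eta)$, namely $5\eta^4/3$. So for $s>0$,
$$\mathbb E[e^{-s\tau_j}\mid\text{past}]\le\exp(-s\,a_j^-a_j^++s^2\eta^4).$$
Taking $s=\kappa/(2\eta^2)$ gives $\Pr[V-T\ge\kappa n\eta^2]\le e^{-\kappa^2n/4}$.

The function $f(x)=(-x-d)_+$ is convex and 1-Lipschitz. Optional stopping and the strong Markov property give
$$\mathbb Ef(W_T)\ge\mathbb Ef(W_{T\wedge\nu})\ge\mathbb Ef(W_\nu)-\sqrt\nu\,\Pr[T<\nu].$$
Combining the last two bounds proves the lemma. ∎

We apply Lemma 2 with the mechanism's randomness fixed, and then average. Suppose that the two error probabilities sum to at most $\delta/10$, and that $\delta<1$. By (5), $z=d/\sqrt\nu$ then satisfies
$$\mathbb E(Z-z)_+\le\frac{\delta z}{1-\delta}+\frac\delta{10}.$$
The bound $\mathbb E(Z-z)_+\ge0.39-z/2$ gives $z\ge(1-\delta)/4$. Also, $\mathbb E(Z-z)_+=e^{-(1+o(1))z^2/2}$ as $z\to\infty$. Together these yield
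$$d\ge c(1-\delta)\sqrt{\nu\ell},\qquad\text{and}\qquad d\ge(1-o(1))\sqrt{2\nu\ell}\ \text{ as }\delta\to0.\tag{6}$$

### B.3 The Cap Forces Uneven Loads

Put $\eta=Fk/(2048m)$. Call a phase $r>h$ *uneven* if $\mathbb E[(\xi_r)_+\mid\mathcal F_r]\ge\eta$, and *level* otherwise.

**Lemma 3.** *Let $n\ge1000m/F$, and fix the mechanism's randomness. With probability at least $1-e^{-cn}$, there are at least $Fn/56$ uneven phases.*

*Proof.* Count the pairs (item, phase) in which the item gains load. Buyers within a phase are identical. Successive sales in a phase therefore involve different items only after a price change or a sell-out. Adding the first sale and the charge of each phase gives at most $n\Delta+3n\le3nm$ pairs. For an arbitrary online algorithm, there are at most $nk+n\le3nk$ pairs.

Mark the first level phase. Thereafter, mark each level phase whose mean load exceeds that of the last marked phase by at least $32\eta$.

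Consider consecutive marked phases $r$ and $r'$, with $r'$ later. By Markov's inequality, at most $n/16$ items of $S_r$ have $y_r(i)\ge\bar y_r+16\eta$. Since $\xi_{r'}$ is centered, at most $n/16$ items of $S_{r'}$ have $y_{r'}(i)\le\bar y_{r'}-16\eta$. So at least $h-n/8\ge n/5$ items gain load after phase $r$ and by the end of phase $r'$. The number $p$ of marked phases is thus at most $15m+1\le16m$.

Let $w$ be the number of uneven phases. By (3), the mean load moves by at most $14k/n$ per phase. At an unmarked level phase, it is less than $32\eta$ above its last marked value. Summing over the stretches between marks gives
$$\bar y_h\le32\eta p+\frac{14k}n(p+w+1).$$

On the other hand, $\mathbb E\bar y_h=k\sum_{r=h}^n1/r\ge Fk$. Azuma's inequality applied to (3) gives $\bar y_h\ge3Fk/4$ with probability at least $1-e^{-cn}$. Since $32\eta p\le Fk/4$, this implies $w\ge Fn/28-17m\ge Fn/56$. ∎

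### B.4 Proof of Theorem 1

For $\delta=1$, use (2) and (4) and let $n\to\infty$. Now let $\delta<1$. The gap is nonincreasing in $\delta$, so it suffices to treat $\ell\le2m$.

A centered variable $X$ with $\mathbb EX_+\ge s$ dominates the uniform law on $\{-s,s\}$. Indeed, for $x\ge0$, both $\mathbb E(X-x)_+$ and $\mathbb E(-X-x)_+$ are at least $(s-x)_+$.

In Lemma 2 we may therefore take $a_r^\pm=\eta/3$ in uneven phases, and zero otherwise. Lemma 3 gives $V\ge Fn\eta^2/504$ with probability at least $1-e^{-cn}$. Choose
$$\kappa=\frac F{1008},\qquad \nu=\kappa n\eta^2,\qquad n=\left\lceil\frac{Km^2}{(1-\delta)^2\ell}\right\rceil,$$
where $K$ is a large constant depending on $\theta$.

Since $n\ge Km/2\ge K\ell/4$, Lemma 3 applies and the error probabilities sum to at most $\delta/10$. By (6), $d\ge c\sqrt K\,k$, with $c$ independent of $K$. For large $K$, (2) then gives $\mu-d\le F\cdot\mathrm{OPT}-k$. As $\mathrm{OPT}\le\theta nk$, the gap is at least $1/(\theta n)$. ∎

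## Appendix C. Revisiting Theorem 2: A Tilted Primal-Dual Approach

**Proof Overview.** We first describe the allocation in order of price. We then bound the expected welfare under every distribution whose seeds are conditionally close to uniform. Integrating over exponential tilts converts this into a CVaR bound.

### C.1 The Sweep

The *sweep* processes all units in increasing order of seed. It gives each unit to the earliest unserved buyer who wants it and can afford it, if there is one.

The sweep produces the same allocation as iPPM. In both procedures, the cheapest unit goes to its earliest eligible buyer, or stays unsold if it has none. Remove that unit and its buyer, and apply induction.

Let $A_x$ be the set of buyers left unserved by the blocks with seed below $x$. A superscript $-b$ refers to the sweep without block $b$, which does not depend on $R_b$.

**Lemma 4.** *We have $A_x\subseteq A_x^{-b}$ and $|A_x^{-b}\setminus A_x|\le q$, and the two sets are equal for $x\le R_b$. Changing one seed changes $\mathrm{ALG}$ by at most $\theta q$. Deleting buyers never increases the number of sales.*

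*Proof.* Offer the same unit to nested sets $A\subseteq A'$ of buyers. If it takes a member of $A$ from $A'$, it takes the same buyer from $A$. If it takes a member of $A'\setminus A$, the difference loses that buyer and gains at most one. If it takes nobody from $A'$, nothing changes.

In all cases, the sets remain nested and their difference does not grow. This proves the first and last assertions. It also gives $\mathrm{ALG}^{-b}\le\mathrm{ALG}\le\mathrm{ALG}^{-b}+\theta q$. ∎

Fix an optimal allocation. Let $O_i$ be the buyers that it assigns to item $i$, let $O=\bigcup_iO_i$, and let $N=|O|\le\mathrm{OPT}$. Define the nonincreasing functions
$$\beta_i(x)=\frac1k\big|\{t\in O_i\cap A_x:v_t\ge\phi(x)\}\big|\in[0,1],\qquad\beta=\sum_i\beta_i .$$
The number $s_b$ of sales from block $b=(i,j)$ satisfies
$$s_b\ge\min\{q_j,\ k\beta_i(R_b)\}.\tag{7}$$

For $t\in O$, let $x_t$ be the last point at which $t$ is counted in $\beta$. Whether or not $t$ is served, its utility is $u_t=v_t-\phi(x_t)$. By (1), $u_t+\int_0^{x_t}\phi\ge Fv_t$. Since welfare is revenue plus utility,
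$$\mathrm{ALG}-F\cdot\mathrm{OPT}\ \ge\ \sum_b\phi(R_b)s_b-k\int_0^1\phi\beta+\sum_{t\notin O}u_t.\tag{8}$$

### C.2 Revenue under a Tilt

Let $\varepsilon\in[0,1]$. Call a distribution $\mathbb Q$ of the seeds *$\varepsilon$-flat* if each seed, given all the others, has density in $[e^{-\varepsilon},e^\varepsilon]$ relative to its uniform law.

**Lemma 5.** *Let $w(y)=y$ or $w(y)=\min\{1,2y\}$. If $\mathbb Q$ is $\varepsilon$-flat, then*
$$\mathbb E_{\mathbb Q}\sum_{b=(i,j)}q_j\phi(R_b)\,w(\beta_i(R_b))\ \ge\ k\,\mathbb E_{\mathbb Q}\int_0^1\phi\sum_iw(\beta_i)-\frac{4\theta\varepsilon qN}k.$$
*With $\varepsilon=1$, the inequality also holds without expectations.*

*Proof.* Let $f_i=\phi\cdot w(\beta_i)$ and $G=\phi\cdot w(\beta_i^{-b})$. By Lemma 4, $G\ge f_i$ and $G(R_b)=f_i(R_b)$. The function $G$ does not depend on $R_b$, whose conditional density is at least $1-\varepsilon$. Hence
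$$\mathbb E_{\mathbb Q}f_i(R_b)\ge\mathbb E_{\mathbb Q}\Big[(1-\varepsilon)\operatorname{avg}_{I_j}G+\varepsilon\inf_{I_j}G\Big]\ge\mathbb E_{\mathbb Q}\big[\operatorname{avg}_{I_j}f_i-\varepsilon\operatorname{osc}_{I_j}f_i\big],$$
where $\operatorname{osc}$ denotes supremum minus infimum.

The total variation of $f_i$ is at most $4\theta\beta_i(0)$, and $\sum_i\beta_i(0)=N/k$. Multiply by $q_j$ and sum over blocks. For the last assertion, use $f_i(R_b)\ge\operatorname{avg}_{I_j}f_i-\operatorname{osc}_{I_j}f_i$ directly. ∎

Take $w(y)=y$ and combine Lemma 5 with (7) and (8). This gives
$$\mathbb E[\mathrm{ALG}]\ge F\cdot\mathrm{OPT},\qquad \mathrm{ALG}\ge(F-8\theta/m)\,\mathrm{OPT}\ \text{ almost surely}.\tag{9}$$

### C.3 The Surplus

The bound $s_b\ge q_j\beta_i(R_b)$ is wasteful when $\beta_i$ is far from both $0$ and $1$. Such waste cannot always be avoided, because $\beta$ must pass through non-integer values as it decreases.

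**Lemma 6.** *Let $\kappa=a^2/1000$. There is $c_0>0$, depending only on $\theta$, such that if $q\le\kappa k$, $N\ge ak/2$ and $\mathbb Q$ is $\varepsilon$-flat, then*
$$\mathbb E_{\mathbb Q}[\mathrm{ALG}]\ge F\cdot\mathrm{OPT}+c_0k-4\theta\varepsilon qN/k.$$

*Proof.* Use $w(y)=\min\{1,2y\}$, and write $\|y\|$ for the distance from $y$ to the nearest integer. Then $\sum_iw(\beta_i)=\beta+\sum_i\|\beta_i\|\ge\beta+\|\beta\|$. Define
$$X=\sum_b\big(s_b-q_jw(\beta_i(R_b))\big),\qquad J=\int_0^1\|\beta\| .$$
Every term of $X$ is nonnegative, by (7) and $q\le k/2$.

Among the buyers served at seeds below $a/2$, let $Y_1$ count those in $O$, and let $Y_0$ count the others. Each has utility at least $1-e^{-a/2}$. Since $\phi\ge1/e$, Lemma 5 and (8) give
$$\mathbb E_{\mathbb Q}[\mathrm{ALG}]\ge F\cdot\mathrm{OPT}+c\,\mathbb E_{\mathbb Q}[X+Y_0+kJ]-4\theta\varepsilon qN/k .$$
It remains to show that $\mathbb E_{\mathbb Q}[X+Y_0+kJ]\ge ck$.

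Call a block *central* if $\|\beta(R_b)\|\ge2\kappa$. We claim that on every run,
$$Y_0+\sum_{b\text{ central}}s_b\ge aN/32.\tag{10}$$

All buyers can afford seeds up to $a/2$, so $k\beta(a/2)=N-Y_1$. The intervals $I_j$ inside $[0,a/2)$ have total length at least $a/4$. Thus (7) gives $Y_0+Y_1\ge(a/4)(N-Y_1)$, and so $Y_0+Y_1\ge aN/8$.

If $Y_0\ge aN/16$, then (10) holds. Otherwise, $Y_1\ge aN/16\ge a^2k/32$. Just before these $Y_1$ sales, the number of unserved buyers in $O$ takes $Y_1$ consecutive integer values. The number of these values within $3\kappa k$ of a multiple of $k$ is at most
$$(6\kappa k+1)(Y_1/k+2)\le7\kappa(Y_1+2k)\le Y_1/2 .$$
Each remaining sale comes from a central block, since a block has at most $\kappa k$ units. This proves (10).

By Lemma 4, $\beta(R_b)=\beta^{-b}(R_b)$ and $|\beta^{-b}-\beta|\le\kappa$. Flatness therefore gives
$$\mathbb Q[b\text{ central}]\le\frac{ek}{q_j}\,\mathbb E_{\mathbb Q}\int_{I_j}\mathbf 1\{\|\beta^{-b}\|\ge2\kappa\}\le\frac{ek}{\kappa q_j}\,\mathbb E_{\mathbb Q}\int_{I_j}\|\beta\|.$$
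Also, $\sum_{b\text{ central}}s_b\le X+\sum_{b\text{ central}}2q_j\beta_i(0)$. Taking expectations in (10) yields
$$aN/32\le\mathbb E_{\mathbb Q}\big[Y_0+X+(2e/\kappa)NJ\big].$$
Multiply by $k/N$ and use $k/N\le2/a$. ∎

### C.4 Proof of Theorem 2

By (9), it suffices to prove $\mathrm{gap}_\delta\le C\ell/m^2$ when $m/\ell$ exceeds a large constant. In particular, we may assume $q\le\kappa k$.

Suppose first that $N<ak/2$. The optimum exhausts no item, so it serves every buyer. There are then fewer than $ak/2$ buyers, and iPPM only uses seeds below $a/2+q/k\le a$. It serves everyone, so $\mathrm{ALG}=\mathrm{OPT}$.

Now let $N\ge ak/2$. Jensen's inequality on the lower tail gives, for $\lambda>0$,
$$\mathsf{CVaR}_\delta[X]\ge-\frac1\lambda\ln\frac{\mathbb Ee^{-\lambda X}}\delta.\tag{11}$$
Let $\mathbb Q_\tau$ have density proportional to $e^{-\tau\mathrm{ALG}}$. By Lemma 4, it is $\tau\theta q$-flat whenever $\tau\theta q\le1$. Moreover,
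$$-\ln\mathbb Ee^{-\lambda\mathrm{ALG}}=\int_0^\lambda\mathbb E_{\mathbb Q_\tau}[\mathrm{ALG}]\,d\tau .$$
For $\lambda\theta q\le1$, Lemma 6 and (11) thus give
$$\mathsf{CVaR}_\delta[\mathrm{ALG}]\ge F\cdot\mathrm{OPT}+c_0k-\frac{2\theta^2\lambda q^2N}k-\frac\ell\lambda.\tag{12}$$
Take $\lambda=\ell/(c_0k)$, which is allowed because $m/\ell$ is large. The gap is then at most $8\theta^2\ell/(c_0m^2)$. ∎

## Appendix D. Revisiting Theorem 3: The Sharp Constant

Here $\theta=1$, $q=1$, $F=1-1/e$ and $\ell\sim\ln(1/\delta)$. All error terms are uniform over algorithms and instances.

### D.1 The Lower Bound

Use the instances of Appendix B with $n=\lceil3(e-1)k^2/\ell\rceil$. Then $n/k\to\infty$ and $n/\ell\to\infty$. We have
$$\sum_{r>h}\frac1r=\ln\frac nh-\frac1{2h}+\frac1{2n}+O(n^{-2}),\qquad h\ln\frac nh=\frac ne+O(1/n).$$
These estimates sharpen (2) to
$$\mu=F\cdot\mathrm{OPT}+(F/2+o(1))k.\tag{13}$$

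Let $u_r$ be the fractional part of $\bar y_r$. Loads are integers, so $\xi_r$ avoids the interval $(-u_r,1-u_r)$. A convex function lies above its secant line outside that interval. Hence $\xi_r$ dominates the centered law on the two endpoints, and Lemma 2 applies with $\eta=1$ and
$$V=\sum_{r>h}g_r^2\,u_r(1-u_r).$$

Let $\chi$ be the 1-periodic function with $\chi(0)=0$ and $\chi'(u)=u(1-u)-1/6$ on $[0,1]$. Its derivative is Lipschitz, so (3) gives
$$\chi(\bar y_{r-1})-\chi(\bar y_r)=\chi'(\bar y_r)\frac{k-\xi_r}{r-1}+O(k^2/n^2).$$
Multiply by $hg_r/k$ and sum over $r>h$. Summation by parts bounds the left side by $O(n/k)$, because $g_r$ is monotone and $\chi$ is bounded. Therefore
$$V=\frac16\sum_{r>h}g_r^2+\sum_{r>h}g_r^2\chi'(\bar y_r)\frac{\xi_r}k+O(n/k+k).$$
The first term is $\sigma^2n+O(1)$, where $\sigma^2=(e-1)/(6e^2)$. The second is a martingale with bounded increments, and the third is $o(n)$.

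Fix a small $\kappa>0$ and put $\nu=(\sigma^2-3\kappa)n$. By Azuma's inequality, the error probabilities in Lemma 2 are $e^{-\Omega_\kappa(n)}=o(\delta)$. Apply (6), and then let $\kappa\to0$:
$$d\ge(1-o(1))\sqrt{2\sigma^2n\ell}=(1-o(1))Fk .$$
By (13), the gap is at least $(1-o(1))F/(2n)=(1-o(1))\,\ell/(6ek^2)$.

### D.2 One Round of the Sweep

By Lemma 4, we may delete all buyers outside $O$, so there are $N=\mathrm{OPT}$ buyers. Round $j$ of the sweep processes the $j$-th unit of every item.

**Lemma 7.** *Suppose that a round starts with $kB$ unserved buyers and makes $Y$ sales. Put $H=B/k$. If $H\to\infty$, $\lambda\to0$ and $\lambda k\to\infty$, then, given the earlier rounds,*
$$-\ln\mathbb Ee^{-\lambda Y}\ge\lambda\Big(B-\frac H2+\frac12-o(1)\Big)-(1+o(1))\frac{\lambda^2H}{12}.$$

*Proof.* Rescale the round to $[0,1]$, with seeds $R_i$, so that $\beta(0)=B$. Let $S$ be the set of items that sell in the round, and let $G=\{i:\beta_i(0)\ge1/2\}$.

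**Step 1: Reductions.** Every item with $\beta_i(1)>0$ lies in $S$. Thus $Y\ge\beta(1)=B-Y/k$, which implies $D:=Y-B+H\ge0$. Moreover,
$$\sum_{i\in S}(1-\beta_i(1))=Y-\beta(1)\le2D,$$
so $|S\setminus G|\le4D$. For each $i\in G\setminus S$, at least $k/2$ buyers of $O_i$ are served in the round. Hence $|G\setminus S|\le2Y/k\le2(H+D)$.

Let $\psi(\tau)=-\ln\mathbb Ee^{-\tau D}$, a nondecreasing function. If $\psi(\lambda)>\lambda H$, the lemma holds, so assume otherwise. Fix $\tau\in[0,\lambda]$, and let $\mathbb Q$ be the tilt of the uniform law $\mathbb P$ by $e^{-\tau D}$. By integration over $\tau$, it suffices to prove
$$\mathbb E_{\mathbb Q}Y\ge B-\frac H2+\frac12-\frac{\tau H}6-o(1+\lambda H).\tag{14}$$
This is immediate if $\mathbb E_{\mathbb Q}D>H$. In the remaining case,
$$\mathbb E_{\mathbb Q}|S\triangle G|=O(H),\qquad|G|=B+O(H),\qquad \mathrm{KL}(\mathbb Q\|\mathbb P)\le\psi(\tau)\le\lambda H.\tag{15}$$

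**Step 2: The probability of a sale.** Given the other seeds, item $i$ sells precisely when $R_i$ lies below some threshold $z$. By Lemma 4, $z$ is at least the length of $\{u:\beta_i(u)>0\}$. The same lemma shows that any two values of the conditional density of $R_i$ have ratio at most $e^\tau$.

Put $\tau'=e^\tau-1$. The conditional probability of a sale is at least
$$\frac z{z+(1-z)e^\tau}\ge\Omega(z):=z-\tau'z(1-z).$$
The function $\Omega$ is increasing, and at least $\lceil\beta(u)\rceil$ items have $\beta_i(u)>0$. With $\rho(y)=\lceil y\rceil-y$, summing over items gives
$$\mathbb E_{\mathbb Q}Y\ge\mathbb E_{\mathbb Q}\int_0^1\Omega'\beta+(1-\tau')\,\mathbb E_{\mathbb Q}\int_0^1\rho(\beta).\tag{16}$$

**Step 3: The main term.** Each sale lowers $\beta$ by $1/k$, so
$$\int_0^1\Omega'\beta=B-\frac1k\sum_{i\in S}(1-\Omega(R_i)).$$
Replacing $S$ by the fixed set $G$ costs $O(H/k)$ in expectation. Under $\mathbb P$, each summand has mean $1/2+\tau'/6$.

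For a sum of $p$ variables in $[0,1]$ that are independent under $\mathbb P$, passing to $\mathbb Q$ raises the mean by at most $\sqrt{p\,\mathrm{KL}(\mathbb Q\|\mathbb P)/2}$. This is the transportation lemma combined with Hoeffding's lemma [14]. By (15), it contributes an error $O(H\sqrt{\lambda/k})$.

Both errors are $o(\lambda H)$, because $\lambda k\to\infty$. Hence
$$\mathbb E_{\mathbb Q}\int_0^1\Omega'\beta\ge B-\frac H2-\frac{\tau H}6-o(\lambda H).$$

**Step 4: The surplus.** Let $\tilde\rho(y)=\min\{\rho(y),\rho(y-1/k)\}$. Its average over any $k$ consecutive multiples of $1/k$ is $1/2-O(1/k)$. The values $\beta(R_i)$ for $i\in S$ are $Y\ge B-H$ consecutive multiples of $1/k$. Together with (15), this gives
$$\mathbb E_{\mathbb Q}\sum_{i\in G}\tilde\rho(\beta(R_i))\ge B/2-O(H+k).$$

By Lemma 4, $\beta(R_i)=\beta^{-i}(R_i)$ and $\beta^{-i}-\beta\in\{0,1/k\}$. Therefore
$$\mathbb E_{\mathbb Q}\tilde\rho(\beta(R_i))\le e^\tau\,\mathbb E_{\mathbb Q}\int_0^1\tilde\rho(\beta^{-i})\le e^\tau\,\mathbb E_{\mathbb Q}\int_0^1\rho(\beta).$$
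Since $H+k=o(B)$ and $|G|\sim B$, it follows that $\mathbb E_{\mathbb Q}\int_0^1\rho(\beta)\ge1/2-o(1)$.

Substituting Steps 3 and 4 into (16) proves (14). ∎

### D.3 Putting Everything Together

If $N<k/2$, every buyer is served. If $k/2\le N\le c_0^2k^3/(8\ell)$, then (12) with $\lambda=2\ell/(c_0k)$ gives $\mathsf{CVaR}_\delta[\mathrm{ALG}]\ge FN$. We may therefore assume that $N>c_0^2k^3/(8\ell)$, so that $N/k^2\to\infty$.

Fix a small $\varepsilon>0$, and define
$$\lambda_k=\lambda=\frac{2\ell}{(1-\varepsilon)Fk},\qquad\lambda_{j-1}=e^{-1/k}\lambda_j+\frac{(1+\varepsilon)\lambda_j^2}{12k^2}.$$
Then $\lambda\to0$ and $\lambda k\to\infty$. The recurrence gives $1\le\lambda_j/(\lambda e^{j/k-1})\le1+O(\lambda/k)$. Consequently,
$$\sum_{j=1}^k\lambda_j\ge\lambda kF,\qquad\lambda_0=\frac\lambda e+(1+\varepsilon+o(1))\frac{(e-1)\lambda^2}{12e^2k}.$$

Let $N_j$ be the number of unserved buyers after round $j$. When $N_{j-1}\ge N/3$, Lemma 7 applies with $B=N_{j-1}/k$. We have $1-1/k+1/(2k^2)=e^{-1/k}+O(k^{-3})$ and $k^{-3}=o(\lambda/k^2)$. So for large $k$,
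$$\mathbb E[e^{\lambda_jN_j}\mid\text{earlier rounds}]\le\exp\big(\lambda_{j-1}N_{j-1}-(1-\varepsilon)\lambda_j/2\big).$$

The sequence $N_j$ is nonincreasing, so iteration gives
$$\mathbb E\big[e^{\lambda N_k}\mathbf 1\{N_k\ge N/3\}\big]\le e^{\lambda_0N-\ell}.$$
The complementary event contributes at most $e^{\lambda N/3}\le e^{\lambda_0N-\ell}$, since $N/k\to\infty$. Thus $\mathbb Ee^{\lambda N_k}\le2e^{\lambda_0N-\ell}=\delta e^{\lambda_0N}$.

Applying (11) to $\mathrm{ALG}=N-N_k$ gives $\mathsf{CVaR}_\delta[\mathrm{ALG}]\ge(1-\lambda_0/\lambda)N$. Hence
$$\mathrm{gap}_\delta\le\frac{\lambda_0}\lambda-\frac1e=\left(\frac{1+\varepsilon}{1-\varepsilon}+o(1)\right)\frac\ell{6ek^2}.$$
Letting $\varepsilon\to0$ matches the bound of Section D.1 and proves Theorem 3. ∎
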